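# Robust Paths: A Short Proof of the Sharp Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hao and Zhang (2025) compare the robust path of a linear robust optimization problem with the Bregman central path of the nominal problem. For $\kappa$-expansive Bregman projections, they bound the divergence between the paths by $\kappa^2$ times the divergence between two fixed points. We give a short proof that never passes to the dual space: it tests the hypothesis on one-point sets and then adds two optimality conditions. The constant improves from $\kappa^2$ to $\kappa$, which is optimal for every $\kappa\ge1$. We also obtain short proofs of their other three theorems.

## 1. Introduction

Let $\mathcal X\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $\mathcal V$ be compact and convex with $0\in\operatorname{int}\mathcal V$. Consider the robust problem and its nominal version,
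$$
(\mathrm{RC})\quad \min_{x\in\mathcal X}\max_{\xi\in r\mathcal V}\langle a_0+\xi,x\rangle,
\qquad\qquad
(\mathrm P)\quad\min_{x\in\mathcal X}\langle a_0,x\rangle .
$$
As the radius $r$ varies, the solutions of (RC) trace the *robust path*. Hao and Zhang (2025), henceforth HZ, relate it to the *central path* and the *proximal path* of (P), both built from a function $\varphi$ determined by $\mathcal V$.

Their Theorem 1 writes all three paths as Bregman projections. Their Theorem 2, which we take as the main theorem, is the sharp error bound
$$
D\big(x_{\rm CP}(\omega),x'_{\rm R}(\omega)\big)\le\kappa^2D(x_{\rm R},x_{\rm A}),\qquad
D\big(x'_{\rm R}(\omega),x_{\rm CP}(\omega)\big)\le\kappa^2D(x_{\rm A},x_{\rm R}).
\tag{1}
$$
Here $x'_{\rm R}$ is the robust path, $x_{\rm CP}$ is the central path, and $D$ is the Bregman divergence of $\varphi$. The points $x_{\rm R}$ and $x_{\rm A}$ minimize $\varphi$ over $\mathcal X$ and over its affine hull. The constant $\kappa\ge1$ measures how much Bregman projections can expand $D$.

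**Contribution.**

1. We prove (1) under the same hypotheses, using Taylor's formula and the three-point identity (Section 4.1).
2. The proof gives $\kappa$ in place of $\kappa^2$. A one-dimensional example attains this constant for every $\kappa\ge1$.
3. We also prove Theorems 1, 3 and 4 of HZ. No proof below relies on a result of that paper.

### 1.1. Related Works

The only earlier proof of (1) that we know is that of HZ; we refer throughout to their August 2025 version. It starts from the projection formulas and factors each projection through the affine hull of $\mathcal X$. It then applies the duality theorem of Bauschke (2003) for translated cones three times, and transports divergences to the conjugate $\varphi^*$ and back. One factor $\kappa$ is lost in each space. The second loss comes from applying expansiveness to $\varphi^*$, although the hypothesis is stated for $\varphi$.

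We keep HZ's observation that $\nabla\varphi(x_{\rm A})$ is orthogonal to the affine hull. We need neither the projection formulas, the factorization, the duality theorem, nor any property of $\varphi^*$. The one added device is a routine mollification, used when $\varphi$ is not $C^2$.

Our tools are classical. Adding two optimality conditions is the usual proof that proximal maps are nonexpansive (Moreau 1965), and HZ use it in their Appendix C to produce examples of expansive projections. The three-point identity is due to Chen and Teboulle (1993). For twice differentiable functions, the link between comparable Hessians and quadratic scaling of divergences is known: see the stable Hessians of Karimireddy et al. (2018), the triangle scaling of Hanzely et al. (2021), and especially Scieur (2026, Proposition 1). Our contribution is to see that expansiveness on one-point sets already forces this scaling, and that the scaling yields the path bound directly.

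The telescoping argument of Section 4.2 goes back, for barrier functions, to Iusem et al. (1999). HZ take their notion of monotonicity from González-Sanz et al. (2024). Meng et al. (2026) study a different path approximation for Wasserstein robust problems.

### 1.2. Structure of Paper

Section 2 fixes the setting. Section 3 expresses the three paths through one map. Section 4 proves the main bound and then treats the proximal path. Theorems carry the same numbers as in HZ.

## 2. Preliminary

### 2.1. Notations

We write $\operatorname{ri}$ for relative interior and $\operatorname{Aff}$ for affine hull. The normal cone at $u\in\mathcal X$ is the closed convex cone
$$
N(u)=\{\nu:\langle\nu,x-u\rangle\le0\ \text{ for all }x\in\mathcal X\}.
$$
The gauge of $\mathcal V$ is $\|\xi\|_{\mathcal V}=\inf\{t\ge0:\xi\in t\mathcal V\}$. Its support function is $\sigma(x)=\max_{\xi\in\mathcal V}\langle\xi,x\rangle$, which HZ denote by $\|x\|_{\mathcal V^\circ}$.

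We use three textbook facts from Rockafellar (1970).

- **(R1)** A finite convex function is differentiable exactly where it has a unique subgradient. If it is differentiable everywhere, it is $C^1$ (Theorem 25.1 and Corollary 25.5.1).
- **(R2)** For closed proper convex $f$, the set $\partial f^*(p)$ consists of the maximizers of $\langle p,\cdot\rangle-f$ (Theorem 23.5). In particular, $\partial\sigma(x)$ consists of the maximizers of $\langle\cdot,x\rangle$ on $\mathcal V$.
- **(R3)** Each point of a convex set lies in the relative interior of one of its faces (Theorem 18.2).

### 2.2. The Distance-Generating Function

The following are the standing assumptions of HZ.

**Assumption 1.** The body $\mathcal V$ is strictly convex and smooth. That is, its boundary contains no segment and has a unique supporting hyperplane at each point.

**Assumption 2.** We have $\varphi=g\circ\sigma$, where $g:\mathbb R\to[0,\infty)$ is differentiable and strictly convex (Legendre), with $g(0)=g'(0)=0$.

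**Lemma 1.** *The function $\varphi$ is $C^1$, strictly convex and coercive, with $\varphi(0)=0$ and $\nabla\varphi(0)=0$. For $x\ne0$,*
$$
\nabla\varphi(x)=g'(\sigma(x))\,\xi(x),
$$
*where $\xi(x)$ is the unique maximizer of $\langle\cdot,x\rangle$ on $\mathcal V$.*

*Proof.* On $[0,\infty)$ the function $g$ is convex, increasing and unbounded, so $\varphi$ is convex and coercive. At the origin, $\varphi(x)=o(\|x\|_2)$. Elsewhere, strict convexity of $\mathcal V$ makes $\xi(x)$ unique, and (R1) and (R2) give the gradient formula.

The gradient determines $x$. Indeed, its gauge is $g'(\sigma(x))$, which determines $\sigma(x)$ and, if $x\neq0$, also $\xi(x)$. Since $x$ is an outer normal to $\mathcal V$ at $\xi(x)$, smoothness then determines its direction. A differentiable convex function has constant gradient along any segment on which it is affine. Hence $\varphi$ is strictly convex. ∎

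### 2.3. Bregman Divergence and Bregman Projection

For nonempty closed convex $\mathcal S$, set
$$
D(x,y)=\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle\ge0,
\qquad
\Pi_{\mathcal S}(y)=\operatorname*{argmin}_{x\in\mathcal S}D(x,y).
$$
Expanding the definition gives the three-point identity
$$
\langle\nabla\varphi(x)-\nabla\varphi(y),x-z\rangle=D(x,y)+D(z,x)-D(z,y).
\tag{2}
$$
Since $D(\cdot,0)=\varphi$, the two points in (1) are $x_{\rm R}=\Pi_{\mathcal X}(0)$ and $x_{\rm A}=\Pi_{\operatorname{Aff}\mathcal X}(0)$. They exist and are unique by Lemma 1.

## 3. One Map for the Robust Path and Two Optimization Paths

### 3.1. Definitions of the Paths

**Definition 1 (The Three Paths).** Fix $x_0\in\mathcal X$ and step parameters $\lambda_k>0$. For $\omega>0$, the robust, central and proximal paths are
$$
\begin{aligned}
x'_{\rm R}(\omega)&=\operatorname*{argmin}_{x\in\mathcal X}\ \langle a_0,x\rangle+\omega\varphi(x),\\
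x_{\rm CP}(\omega)&=\operatorname*{argmin}_{x\in\mathcal X}\ \langle a_0,x\rangle+\omega D(x,x_0),\\
x_{k+1}&=\operatorname*{argmin}_{x\in\mathcal X}\ \langle a_0,x\rangle+\lambda_kD(x,x_k).
\end{aligned}
$$

The first is the "characterizable" robust path of HZ. We check in Section 4.3 that its points solve (RC). Each minimizer is unique when it exists, and under the hypothesis of Theorem 2 all of them exist.

### 3.2. The Projection View

Define
$$
M(p)=\operatorname*{argmin}_{x\in\mathcal X}\ \varphi(x)-\langle p,x\rangle .
$$
Dividing each objective by $\omega$ or $\lambda_k$ and dropping constants gives
$$
x'_{\rm R}(\omega)=M\Big(-\frac{a_0}{\omega}\Big),\quad
x_{\rm CP}(\omega)=M\Big(\nabla\varphi(x_0)-\frac{a_0}{\omega}\Big),\quad
x_{k+1}=M\Big(\nabla\varphi(x_k)-\frac{a_0}{\lambda_k}\Big).
\tag{3}
$$
For $u\in\mathcal X$, the first-order optimality condition is
$$
u=M(p)\iff p-\nabla\varphi(u)\in N(u).
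\tag{4}
$$
If $u=M(p)$ and $v=M(q)$, test the condition for $u$ at $v$, test the condition for $v$ at $u$, and add. The result is
$$
D(u,v)+D(v,u)=\langle\nabla\varphi(u)-\nabla\varphi(v),u-v\rangle\le\langle p-q,u-v\rangle .
\tag{5}
$$

**Theorem 1.** *Let $x_0=x_{\rm R}$. Whenever the indicated value of $\nabla\varphi^*$ is defined,*
$$
\begin{aligned}
x'_{\rm R}(\omega)&=\Pi_{\mathcal X}\big(\nabla\varphi^*(\nabla\varphi(0)-\omega^{-1}a_0)\big),\\
x_{\rm CP}(\omega)&=\Pi_{\mathcal X}\big(\nabla\varphi^*(\nabla\varphi(x_{\rm R})-\omega^{-1}a_0)\big),\\
x_{k+1}&=\Pi_{\mathcal X}\big(\nabla\varphi^*(\nabla\varphi(x_k)-\lambda_k^{-1}a_0)\big).
\end{aligned}
$$

*Proof.* If $y=\nabla\varphi^*(p)$, then $\nabla\varphi(y)=p$ by (R2). So $D(\cdot,y)$ and $\varphi-\langle p,\cdot\rangle$ differ by a constant, and $\Pi_{\mathcal X}(y)=M(p)$. Now use (3). ∎

*Remark.* The proviso is implicit in HZ. It holds automatically if $g$ grows superlinearly, because $\langle p,\cdot\rangle-\varphi$ then has a unique maximizer for every $p$. It cannot be omitted in general: for $g(t)=\sqrt{1+t^2}-1$, the domain of $\varphi^*$ is bounded.

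## 4. Comparing the Robust Path with the Optimization Paths

### 4.1. Robust Path and Central Path

**Definition 2 (HZ, Definition 10).** The Bregman projection is *$\kappa$-expansive* if, for all nonempty closed convex $\mathcal S$ and all $x,y,d\in\mathbb R^n$,
$$
D\big(\Pi_{\mathcal S}(x),\Pi_{\mathcal S}(y)\big)\le\kappa D(x,y),
\tag{E1}
$$
$$
D\big(\Pi_{\mathcal S+d}(y),\Pi_{\mathcal S}(y)\big)\le\kappa D(y,y+d).
\tag{E2}
$$

Taking $\mathcal S=\mathbb R^n$ in (E1) shows that $\kappa\ge1$. The next theorem therefore contains (1).

**Theorem 2.** *Suppose the Bregman projection is $\kappa$-expansive, and let $x_0=x_{\rm R}$. For every $\omega>0$, the points $u=x_{\rm CP}(\omega)$ and $v=x'_{\rm R}(\omega)$ exist and satisfy*
$$
\max\{D(u,v),D(v,u)\}\le\kappa\,\min\{D(x_{\rm R},x_{\rm A}),D(x_{\rm A},x_{\rm R})\}.
$$
*For every $\kappa\ge1$ there is an instance in which the two sides are equal and positive.*

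*Remark.* HZ also include $\omega=0$, where both defining problems become (P). If both endpoints are taken to be the same solution of (P), the bound is trivial. If they are taken as limits for $\omega\downarrow0$, it follows by continuity of $D$.

We use the hypothesis only once. Taking $\mathcal S=\{x\}$ in (E2) gives
$$
D(x+d,x)\le\kappa D(y,y+d)\qquad\text{for all }x,y,d.
\tag{6}
$$
The theorem follows from two consequences of (6).

**Claim 1 (Scaling).** *If (6) holds, then for all $x,y,d\in\mathbb R^n$ and $\theta\in\mathbb R$,*
$$
D(x+\theta d,x)\le\kappa\theta^2D(y+d,y).
$$

*Proof.* Suppose first that $\varphi$ is $C^2$. Replace $d$ by $\varepsilon d$ in (6), divide by $\varepsilon^2$, and let $\varepsilon\to0$. This gives
$$
\langle d,\nabla^2\varphi(x)d\rangle\le\kappa\langle d,\nabla^2\varphi(y)d\rangle\qquad\text{for all }x,y,d.
$$
By Taylor's formula, $D(x+\theta d,x)=\frac12\theta^2\langle d,\nabla^2\varphi(x')d\rangle$ and $D(y+d,y)=\frac12\langle d,\nabla^2\varphi(y')d\rangle$ for some points $x',y'$. The claim follows.

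In general, convolve $\varphi$ with a smooth compactly supported probability density $\rho$. The smoothed function has divergence $\int D(x-z,y-z)\rho(z)\,dz$. It therefore satisfies (6), and hence the claim. Shrink the support of $\rho$ to the origin and use the continuity of $D$. ∎

Taking $x=0$ and $\theta=1/\|d\|_2$ yields
$$
D(y+d,y)\ge m\|d\|_2^2,\qquad m=\kappa^{-1}\min_{\|e\|_2=1}\varphi(e)>0.
\tag{7}
$$
In particular $\varphi\ge m\|\cdot\|_2^2$, so $M(p)$ exists for every $p$.

**Claim 2 (Stability).** *Suppose (6) holds. For $x,y,c\in\mathbb R^n$, let $u=M(\nabla\varphi(x)+c)$ and $v=M(\nabla\varphi(y)+c)$. Then*
$$
\max\{D(u,v),D(v,u)\}\le\kappa\min\{D(x,y),D(y,x)\}.
$$

*Proof.* Put $z=x-(u-v)/\kappa$. By (5), then (2) and $D(z,y)\ge0$,
$$
D(u,v)+D(v,u)\le\kappa\langle\nabla\varphi(x)-\nabla\varphi(y),x-z\rangle\le\kappa D(x,y)+\kappa D(z,x).
$$
Claim 1 with $d=v-u$ and $\theta=1/\kappa$ gives $\kappa D(z,x)\le D(v,u)$. With $d=u-v$ and $\theta=-1/\kappa$ it gives $\kappa D(z,x)\le D(u,v)$. We may thus cancel either term on the left, and the other is at most $\kappa D(x,y)$. Exchanging $(x,u)$ with $(y,v)$ gives the bound by $\kappa D(y,x)$. ∎

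*Proof of Theorem 2.* Since $x_{\rm A}$ minimizes $\varphi$ on $\operatorname{Aff}\mathcal X$, the function $\langle\nabla\varphi(x_{\rm A}),\cdot\rangle$ is constant on $\mathcal X$. Adding $\nabla\varphi(x_{\rm A})$ to the argument of $M$ therefore changes nothing, and (3) becomes
$$
x_{\rm CP}(\omega)=M\big(\nabla\varphi(x_{\rm R})-a_0/\omega\big),\qquad
x'_{\rm R}(\omega)=M\big(\nabla\varphi(x_{\rm A})-a_0/\omega\big).
\tag{8}
$$
Claim 2 with $c=-a_0/\omega$ gives the bound. Example 1 below gives equality. ∎

To check the example, we note that (6) is equivalent to the full hypothesis.

**Lemma 2.** *If (6) holds, the Bregman projection is $\kappa$-expansive.*

*Proof.* Inequality (E1) is Claim 2 with $c=0$ and $\mathcal X=\mathcal S$. For (E2), let $u=\Pi_{\mathcal S+d}(y)$ and $v=\Pi_{\mathcal S}(y)$. Test their optimality conditions at $v+d$ and $u-d$ respectively, and add, to get
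$$
\langle\nabla\varphi(u)-\nabla\varphi(v),u-(v+d)\rangle\le0.
$$
By (2) and (6), $D(u,v)\le D(v+d,v)\le\kappa D(y,y+d)$. ∎

**Example 1 (Equality for Every $\kappa$).** Let $n=1$, $\mathcal V=[-1,1]$, $\mathcal X=[1,1+\kappa]$ and $a_0=-1$. Let $\varphi=g$ be the even function with $g(0)=0$ and
$$
g'(t)=\kappa t\quad(0\le t\le1),\qquad g'(t)=\kappa+t-1\quad(t\ge1).
$$
The slopes of $g'$ lie in $[1,\kappa]$, so $d^2/2\le D(x+d,x)\le\kappa d^2/2$ for all $x,d$. Hence (6) holds, and the projection is $\kappa$-expansive.

Here $x_{\rm R}=1$ and $x_{\rm A}=0$, with divergence $\kappa/2$ in either order. At $\omega=1/\kappa$ we have $x'_{\rm R}=M(\kappa)=1$ and $x_{\rm CP}=M(2\kappa)=1+\kappa$. Their divergence is $\kappa^2/2$ in either order, so equality holds in Theorem 2.

*Remark.* HZ's sharpness claim concerns an instance with $\kappa=1$, a case that Example 1 includes. For $\kappa>1$, Theorem 2 shows that (1) is strict unless $x_{\rm R}=x_{\rm A}$.

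Identity (8) does not use expansiveness, so we also obtain the following.

**Corollary 1.** *If $x_0=x_{\rm R}=x_{\rm A}$, the central path and the robust path coincide.*

### 4.2. Central Path and Proximal Path

Here $x_0\in\mathcal X$ is arbitrary. A linear function that attains its maximum over a face $\mathcal F$ of $\mathcal X$ at a point of $\operatorname{ri}\mathcal F$ is constant on $\mathcal F$. Consequently,
$$
z\in\operatorname{ri}\mathcal F,\ \ w\in\mathcal F\quad\Longrightarrow\quad N(z)\subseteq N(w).
\tag{9}
$$
By (3) and (4), the vector $\nu_i=\nabla\varphi(x_{i-1})-a_0/\lambda_{i-1}-\nabla\varphi(x_i)$ lies in $N(x_i)$. With $s_{jk}=\sum_{i=j}^{k-1}\lambda_i^{-1}$, these vectors telescope:
$$
\nu_{j+1}+\dots+\nu_k=\nabla\varphi(x_j)-s_{jk}a_0-\nabla\varphi(x_k).
\tag{10}
$$

#### 4.2.1. Special Case: Monotone Paths

The proximal path is *monotone* if every face of $\mathcal X$ that contains an iterate contains all later iterates. This always holds when $\mathcal X$ is an affine subspace.

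**Proposition 1.** *If the proximal path is monotone, then $x_k=x_{\rm CP}(1/s_{0k})$ for all $k\ge1$.*

*Proof.* For $1\le i\le k$, use (R3) to choose a face with $x_i$ in its relative interior. This face contains $x_k$, so $\nu_i\in N(x_k)$ by (9). The sum (10) with $j=0$ therefore lies in $N(x_k)$. Conclude by (4) and (3). ∎

#### 4.2.2. General Case

For $t\ge0$ write $z(t)=M(\nabla\varphi(x_0)-ta_0)$. Thus $z(t)=x_{\rm CP}(1/t)$ for $t>0$, and $z(0)=x_0$.

**Theorem 3.** *Suppose the Bregman projection is $\kappa$-expansive. Let $\mathcal F$ be a face of $\mathcal X$ with $x_j,\dots,x_k\in\operatorname{ri}\mathcal F$, and let $\tau$ lie in the closure of $\{t\ge0:z(t)\in\operatorname{ri}\mathcal F\}$. Then*
$$
D\big(x_k,z(\tau+s_{jk})\big)\le\kappa\,D\big(z(\tau),x_j\big).
$$

The statement in HZ is the case where $j$ and $\tau$ are the times at which the two paths enter $\operatorname{ri}\mathcal F$.

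*Proof.* Put $\eta(t)=\nabla\varphi(x_0)-ta_0-\nabla\varphi(z(t))$. By (4) and (9), $\eta(t)\in N(x_k)$ whenever $z(t)\in\operatorname{ri}\mathcal F$. The map $M$ is Lipschitz by (5) and (7), so $\eta$ is continuous and $\eta(\tau)\in N(x_k)$. By (9), the vectors $\nu_{j+1},\dots,\nu_k$ also lie in $N(x_k)$.

Set $c=\eta(\tau)-s_{jk}a_0$. Adding $\eta(\tau)$ to (10) shows that $\nabla\varphi(x_j)+c-\nabla\varphi(x_k)\in N(x_k)$. By (4) and the definition of $z$,
$$
x_k=M\big(\nabla\varphi(x_j)+c\big),\qquad z(\tau+s_{jk})=M\big(\nabla\varphi(z(\tau))+c\big).
$$
Apply Claim 2. ∎

### 4.3. Exact Recovery of the Robust Path

**Theorem 4.** *Suppose $x_0=x_{\rm R}=x_{\rm A}$ and the proximal path is monotone. For $k\ge1$, the iterate $x_k$ solves (RC) with radius $r_k=\omega_kg'(\sigma(x_k))$, where $\omega_k=1/s_{0k}$.*

*Proof.* Proposition 1 and Corollary 1 give $x_k=x'_{\rm R}(\omega_k)$. It remains to show that any point $u=x'_{\rm R}(\omega)$ solves (RC) with $r=\omega g'(\sigma(u))$.

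By Lemma 1, the vector $\xi=\omega\nabla\varphi(u)$ lies in $r\mathcal V$ and satisfies $\langle\xi,u\rangle=r\sigma(u)$. By (4), $-(a_0+\xi)\in N(u)$. So for every $x\in\mathcal X$,
$$
\langle a_0,x\rangle+r\sigma(x)\ \ge\ \langle a_0+\xi,x\rangle\ \ge\ \langle a_0+\xi,u\rangle\ =\ \langle a_0,u\rangle+r\sigma(u).
$$
The two ends are the objective values of (RC) at $x$ and at $u$. ∎

## 5. Conclusion

Both error bounds of HZ are instances of Claim 2, and their hypothesis is equivalent to the single inequality (6). This equivalence has two further consequences.

- *Better constants.* If $\frac\mu2\|x-y\|^2\le D(x,y)\le\frac L2\|x-y\|^2$ in some norm, then (6) holds with $\kappa=L/\mu$. Theorem 2 thus has constant $L/\mu$, whereas (1) combined with HZ's Appendix C gives $(L/\mu)^6$.
- *Limits of the hypothesis.* By Claim 1 and (7), expansiveness forces $D(x+d,x)$ to be comparable to $\|d\|_2^2$. For $\varphi=\|\cdot\|_q^2$ with $n\ge2$ and $1<q<\infty$, we have $D(e_1+\theta e_2,e_1)\sim\frac2q|\theta|^q$ as $\theta\to0$. So for $q\neq2$ no finite $\kappa$ exists, and neither (1) nor Theorem 2 applies.
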